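# Sketched Kernel Selection Singles Out the Square Loss among Convex Margin Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Instead of training every candidate kernel, sketched kernel selection compares the candidates through a small summary of the data. We determine the losses for which such a summary can guarantee a nearly optimal regularized risk in the worst case. We consider all nonnegative convex margin losses that are not minimized at zero, and selectors that know the inputs in advance and pay only for labels. Let $\lambda$ be the regularization parameter. For the square loss, two candidates and any fixed accuracy, a whitened kernel alignment needs $O(\lambda^{-1/2})$ labels, or $O(\ln T)$ bits in one pass over $T$ labels. We prove that no non-quadratic loss allows this. For every such loss and every $h$, there is a fixed accuracy at which choosing between two Gaussian kernels requires $1/(\lambda\ln^{(h)}(1/\lambda))$ adaptively chosen labels, where $\ln^{(h)}$ is the $h$-fold logarithm. For every $\delta>0$, there is a fixed accuracy at which it requires $\lambda^{-1+\delta}$ bits in one pass. These bounds hold for all small $\lambda$, on data of dimension $O(1/\lambda)$. For Lipschitz or smooth losses, they nearly match the $O(1/\lambda)$ cost of training on a sub-sample.

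## 1 Introduction

A kernel selection criterion should predict which candidate kernel will learn best, at a lower cost than learning. Kernel alignment [Cristianini *et al.*, 2001] is the standard inexpensive criterion, since it is a quadratic form in the labels.

In the online setting, the criterion must also be maintained in a small space. Zhang and Liao (2018) computed the alignment incrementally on a small buffer and used it to select Gaussian kernels for the regularized hinge loss. They analyzed the sketch as an estimate of the maximum mean discrepancy. This leaves a more basic question: can any small sketch identify the candidate with the best regularized risk? For the usual losses, training on $O(1/\lambda)$ sampled examples already does so, and a useful sketch should be much smaller than that.

Several lines of work are related. Dicker (2014) and Kong and Valiant (2018) estimated the best linear least-squares risk in dimension $d$ from $O(\sqrt d)$ examples when the covariance is known. Kong and Valiant also treated a Gaussian logistic model, and asked about more general losses. Blum and Hu (2018) tuned nearest neighbor rules from very few actively chosen labels. In the opposite direction, testing halfspaces requires as many random examples as learning them [Blais *et al.*, 2021; Chen *et al.*, 2026]. Space lower bounds are known for streaming SVMs [Andoni *et al.*, 2020], and regret lower bounds for learners with a bounded buffer [Li and Liao, 2024]. These lower bounds rely on unknown inputs or on the need to predict. They do not apply to a criterion that knows the kernel matrices and only has to name a kernel.

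In this paper, we show that the worst-case answer is decided by whether the loss is quadratic. For the square loss, known estimation ideas give small sketches of a whitened alignment (Theorem 1). Our main results cover every other nonnegative convex margin loss that is not minimized at zero, with no smoothness or growth assumption. At a small fixed accuracy and in high dimension, selection needs nearly $1/\lambda$ labels (Theorem 3) and nearly $1/\lambda$ bits in one pass (Theorem 4). The accuracy depends on the loss and on how closely $1/\lambda$ is approached. The results include the hinge, squared hinge, logistic and exponential losses, and also arbitrarily small non-quadratic convex perturbations of the square loss.

Both bounds follow from one reduction (Theorem 2). Selecting between two Gaussian kernels can evaluate any network of bounded depth and norm whose activation is the proximal map of the loss. This activation is affine exactly when the loss is quadratic.

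## 2 Notations and Preliminary

Let $[T]=\{1,\dots,T\}$, and let $(\boldsymbol x_t,y_t)_{t\in[T]}$ be a sequence in $\mathbb R^d\times\{\pm1\}$. Let $\mathcal K$ be a set of $N\ge2$ kernels with $\kappa(\boldsymbol x,\boldsymbol x)\le1$. We denote the Gaussian kernel by $\kappa_\sigma(\boldsymbol x,\boldsymbol x')=\exp(-\|\boldsymbol x-\boldsymbol x'\|^2/(2\sigma^2))$.

Throughout, a *loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ that is not minimized at $0$. For $\lambda\in(0,1]$, the *value* of a kernel is

$$V(\kappa)=\min_{f\in\mathcal H_\kappa}\ \frac1T\sum_{t\in[T]}\ell(y_tf(\boldsymbol x_t))+\frac\lambda2\|f\|_{\mathcal H_\kappa}^2 .$$

If $0$ minimized $\ell$, all kernels would have the same value. A loss is *quadratic* if $\ell(u)=b(u-a)^2+c$, which is the square loss up to normalization.

A randomized selector is *$\varepsilon$-accurate* if, for every labeling, it returns with probability at least $2/3$ a kernel $\hat\kappa$ with $V(\hat\kappa)\le\min_{\kappa\in\mathcal K}V(\kappa)+\varepsilon$. It has free access to the inputs, the kernels, random bits and computation. We consider two costs.

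- **Labels.** The selector reads at most $B$ labels, at adaptively chosen positions.
- **Space.** The selector sees $y_1,\dots,y_T$ once, in order. It knows the current round and keeps at most $S$ bits between rounds.

Lower bounds in these models also hold when the inputs are not known in advance.

The *proximal map* of $\ell$ is

$$p(z)=\arg\min_u\ \ell(u)+\tfrac12(u-z)^2 .$$

Thus $u=p(z)$ if and only if $z-u\in\partial\ell(u)$. The map $p$ is 1-Lipschitz and onto $\mathbb R$, and $p_0:=p(0)\ne0$. If $p$ is affine, then $\ell$ has an affine derivative and is quadratic.

Scalar functions act entrywise, $\circ$ is the entrywise product, and TV is total variation distance. Matrix norms are operator norms unless marked otherwise. Constants may depend on $\ell$. We use three standard facts.

- **(F1)** An $m\times n$ standard Gaussian matrix has norm greater than $\sqrt m+\sqrt n+u$ with probability at most $e^{-u^2/2}$ [Davidson and Szarek, 2001].
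- **(F2)** If $q:\mathbb R\to\mathbb R$ is continuous and not a polynomial, the span of the functions $q(\langle\boldsymbol a,\cdot\rangle+c)$ is dense in the continuous functions on any compact subset of $\mathbb R^m$ [Leshno *et al.*, 1993].
- **(F3)** For $f:\{\pm1\}^m\to\mathbb R$ and $\rho\in[0,1]$, we have $\sum_I\rho^{|I|}\hat f(I)^2\le\|f\|_{1+\rho}^2$ under the uniform measure [O'Donnell, 2014].

## 3 Whitened Sketched Kernel Alignment

In this section, we give the upper bounds. They adapt the estimator of Dicker (2014) and Kong and Valiant (2018), and the sketch of Alon *et al.* (1999).

Let $\ell(u)=b(u-a)^2+c$, let $\nu=\lambda/(2b)$, and let $\boldsymbol K$ be the kernel matrix. Solving the ridge regression problem gives

$$V(\kappa)=\ell(0)-ba^2\,\mathcal C(\kappa),\qquad \mathcal C(\kappa)=\frac{\boldsymbol y^\intercal\boldsymbol G\boldsymbol y}{T^2},\qquad \boldsymbol G=T\boldsymbol K(\boldsymbol K+T\nu\boldsymbol I)^{-1}.$$

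Hence the best kernel maximizes the alignment $\mathcal C(\kappa)\in[0,1]$ of the *whitened* matrix $\boldsymbol G$, which does not depend on the labels.

**Theorem 1.** *For a quadratic loss and $\varepsilon\in(0,1/2]$, there is an $\varepsilon$-accurate selector that reads $O((\varepsilon^{-2}+\varepsilon^{-1}\lambda^{-1/2})\ln N)$ labels. There is also an $\varepsilon$-accurate one-pass selector that keeps $O(\varepsilon^{-2}N\ln N\ln(T/\varepsilon))$ bits.*

*Proof.* Draw $B\ge2$ independent uniform positions $t_i$, and average $y_{t_i}y_{t_j}G_{t_it_j}$ over $i\ne j$. This U-statistic has mean $\mathcal C(\kappa)$. The eigenvalues $e_i$ of $\boldsymbol K/T$ sum to at most one, so

$$\frac{\|\boldsymbol G\boldsymbol y\|^2}{T^3}\le1,\qquad \frac{\|\boldsymbol G\|_F^2}{T^2}=\sum_i\frac{e_i^2}{(e_i+\nu)^2}\le\frac1{4\nu}.$$

The variance formula for U-statistics bounds the variance by $4/B+1/(\nu B^2)$. Chebyshev's inequality and the median of $O(\ln N)$ independent estimates give the first claim.

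For the second, let $\boldsymbol r$ be a uniform sign vector and maintain the counter $\langle\boldsymbol G^{1/2}\boldsymbol r/T,\boldsymbol y\rangle$. Its square has mean $\mathcal C(\kappa)$ and variance at most $2$. For each kernel, take the median of $O(\ln N)$ averages of $O(\varepsilon^{-2})$ such squares. The increments lie in $[-1,1]$, and it suffices to round them to precision $\Theta(\varepsilon/T)$. □

For comparison, we record the cost of training on a sub-sample.

**Proposition 1.** *If $\ell$ is Lipschitz or has a Lipschitz derivative, then $O(\ln N/(\lambda\varepsilon^2))$ labels, and as many bits, suffice for $\varepsilon$-accurate selection with $\varepsilon\le1$.*

*Proof.* In both cases $\ell(u)=O(1+u^2)$ and $\ell'(u)^2=O(1+\ell(u))$. Let $f^*$ attain $V(\kappa)$, so that $\|f^*\|^2\le2\ell(0)/\lambda$. Let $\hat J$ be the objective on $B$ independent uniform examples. Then $\hat J(f^*)$ has mean $V(\kappa)$ and variance $O(1/(\lambda B))$.

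By optimality of $f^*$, the function $\hat J$ has a subgradient $g$ at $f^*$ with mean zero and $\mathbb E\|g\|^2=O(1/B)$. Strong convexity gives $0\le\hat J(f^*)-\min\hat J\le\|g\|^2/(2\lambda)$. So $\min\hat J$ estimates $V(\kappa)$ as required, and we again take medians. □

## 4 Kernel Selection and Proximal Networks

In this section, we reduce the evaluation of a network to kernel selection. Proximal maps were studied as activations by Combettes and Pesquet (2020). The layer weights in Step 1 follow the weak-feedback idea of Xie and Seung (2003).

### 4.1 Simulation by Two Gaussian Kernels

An *$M$-network* with $n$ inputs has at most $Mn$ nodes, in layers $0,\dots,H$ with $H\le M$. Its first $n$ nodes are input nodes in layer $0$. It has a weight matrix $\boldsymbol W$ and a symmetric readout matrix $\boldsymbol R$, both of norm at most $M$. We require $W_{ij}=0$ unless $j$ lies in a lower layer than $i$.

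Given $\boldsymbol y\in\{\pm1\}^n$, put $y_i=1$ at all other nodes. The node values and the output are

$$\bar u_i=y_i\,p\big(y_i(\boldsymbol W\bar{\boldsymbol u})_i\big),\qquad F(\boldsymbol y)=\bar{\boldsymbol u}^\intercal\boldsymbol R\bar{\boldsymbol u}/n .$$

An input node has value $p_0y_i$. Any other node without incoming weights has the constant value $p_0$, and can supply a bias.

**Theorem 2.** *For every loss and all $M\ge1$ and $\theta>0$, there are $c,\varepsilon>0$ with the following property. For every $M$-network with $n$ inputs and every $\lambda\in[c/(2n),c/n]$, there are a width $\sigma$ and a data sequence with $T,d=O(n)$ such that*

$$F(\boldsymbol y)\ge\theta\ \Rightarrow\ V(\kappa_1)>V(\kappa_\sigma)+\varepsilon,\qquad F(\boldsymbol y)\le-\theta\ \Rightarrow\ V(\kappa_\sigma)>V(\kappa_1)+\varepsilon .$$

*The width and the data points do not depend on $\boldsymbol y$. Each label is either fixed or a fixed sign times one bit of $\boldsymbol y$.*

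*Proof.* We choose constants $\gamma,\tau,c,m$ in this order. They depend only on $\ell,M,\theta$.

*Step 1: a convex problem that runs the network.* Give each node $i$ in layer $k$ the weight $w_i=\gamma^k$, where $1/\gamma$ is a large integer. Define

$$J(\boldsymbol u)=\sum_iw_i\,\ell(y_iu_i)+\tfrac12\boldsymbol u^\intercal\boldsymbol\Lambda\boldsymbol u,\qquad \boldsymbol\Lambda=(\boldsymbol I-\boldsymbol W)^\intercal\operatorname{diag}(\boldsymbol w)(\boldsymbol I-\boldsymbol W).$$

Since $\boldsymbol W^{H+1}=0$, the spectrum of $\boldsymbol\Lambda$ lies in an interval $[\alpha,\alpha']\subset(0,\infty)$ determined by $M$ and $\gamma$. The optimality condition for the minimizer $\boldsymbol u^*$ is

$$u_i^*=y_i\,p\big(y_i((\boldsymbol W\boldsymbol u^*)_i+e_i)\big),\qquad e_i=\sum_j\frac{w_j}{w_i}W_{ji}\big((\boldsymbol I-\boldsymbol W)\boldsymbol u^*\big)_j .$$

On each nonzero block of $\boldsymbol W$ between two layers, the ratio $w_j/w_i$ is constant and at most $\gamma$. Hence $\|\boldsymbol e\|=O(\gamma)\|\boldsymbol u^*\|$. Since $p$ is 1-Lipschitz, induction over the layers gives $\|\boldsymbol u^*-\bar{\boldsymbol u}\|=O(\|\boldsymbol e\|)$ and $\|\bar{\boldsymbol u}\|=O(\sqrt n)$. None of these implied constants depends on $\gamma$.

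For small $\gamma$, it follows that $\|\boldsymbol u^*-\bar{\boldsymbol u}\|=O(\gamma\sqrt n)$. We fix $\gamma$ so that

$$|\boldsymbol u^{*\intercal}\boldsymbol R\boldsymbol u^*/n-F(\boldsymbol y)|\le\theta/4 .$$

*Step 2: reading the output.* For $\tau\le\alpha/2$, let $J_\pm$ be $J$ with $\boldsymbol\Lambda$ replaced by $\boldsymbol\Lambda_\pm=\boldsymbol\Lambda\pm\tau\boldsymbol R/M$. Strong convexity of $J$ gives

$$J_\pm(\boldsymbol u^*+\boldsymbol v)\ge J_\pm(\boldsymbol u^*)+\tfrac\alpha4\|\boldsymbol v\|^2-\tau\|\boldsymbol u^*\|\|\boldsymbol v\|\ge J_\pm(\boldsymbol u^*)-\tau^2\|\boldsymbol u^*\|^2/\alpha .$$

Therefore

$$\min J_+-\min J_-=\tau\,\boldsymbol u^{*\intercal}\boldsymbol R\boldsymbol u^*/M+O(\tau^2n).$$

Put $Z=\sum_iw_i\in[n,Mn]$ and fix a small $\tau$. Whenever $|F(\boldsymbol y)|\ge\theta$, the difference $(\min J_+-\min J_-)/Z$ has the sign of $F(\boldsymbol y)$ and magnitude at least $8\varepsilon$, where $\varepsilon:=\tau\theta/(16M^2)$.

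*Step 3: a Gaussian kernel for each problem.* Choose points $\boldsymbol x_i^\pm$ with Gram matrix $\boldsymbol\Gamma_\pm=2\lambda Z\boldsymbol\Lambda_\pm^{-1}$. Let $P_\pm$ put weight $w_i/(2Z)$ on each of $(\boldsymbol x_i^\pm,y_i)$ and $(-\boldsymbol x_i^\pm,-y_i)$. Let $V_\pm$ be the value of $\kappa_1$ on $P_\pm$ with regularization parameter $2\lambda$.

By symmetry and strict convexity, the optimal function is odd. The odd functions have reproducing kernel $(\kappa_1(\boldsymbol x,\boldsymbol x')-\kappa_1(\boldsymbol x,-\boldsymbol x'))/2$. Dropping the sign $\pm$, its matrix on our points is

$$\tilde K_{ij}=e^{-(\Gamma_{ii}+\Gamma_{jj})/2}\sinh\Gamma_{ij}.$$

Thus $V_\pm$ is the minimum of $Z^{-1}\sum_iw_i\ell(y_iu_i)+\lambda\boldsymbol u^\intercal\tilde{\boldsymbol K}^{-1}\boldsymbol u$. With $\boldsymbol\Gamma$ in place of $\tilde{\boldsymbol K}$, this objective equals $J_\pm/Z$.

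The matrix $\boldsymbol\Gamma$ has norm $O(c)$ and bounded condition number. The operator norm is submultiplicative for entrywise products, so $\|\tilde{\boldsymbol K}-\boldsymbol\Gamma\|\le2\|\boldsymbol\Gamma\|^2$ when $\|\boldsymbol\Gamma\|\le1$. Hence

$$(1-O(c))\boldsymbol\Gamma\preceq\tilde{\boldsymbol K}\preceq(1+O(c))\boldsymbol\Gamma .$$

All terms of the objectives are nonnegative, and their minima are at most $\ell(0)$. For small $c$, we obtain $|V_\pm-\min J_\pm/Z|\le\varepsilon$.

*Step 4: two widths on one sequence.* Add one coordinate. Half of the data consists of $m$ copies of $P_+$, whose new coordinates are $\sqrt\sigma,2\sqrt\sigma,\dots,m\sqrt\sigma$. The other half is $P_-$ with its points multiplied by $\sigma$ and new coordinate $0$. Since $1/\gamma$ is an integer, repetitions realize these weights with $T=O(mn)$.

The value is continuous in the kernel matrix, as one sees by using the rows of $\boldsymbol K^{1/2}$ as features. Let $\sigma\to0$.

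Under $\kappa_1$, the copies of $P_+$ merge and the second half collapses to the origin. Its balanced labels there have average loss at least $\ell(0)$, with equality for odd functions. So $V(\kappa_1)\to(V_++\ell(0))/2$.

Under $\kappa_\sigma$, the features of the distinct points of the first half become orthonormal, and orthogonal to those of the second half. Such a point has weight $\omega\le1/(mn)$. For $\xi\in\partial\ell(0)$, it contributes

$$\min_u\ \omega\ell(u)+\lambda u^2/2\ \in\ \big[\omega\ell(0)-\omega^2\xi^2/(2\lambda),\ \omega\ell(0)\big].$$

So the limit of $V(\kappa_\sigma)$ is within $\xi^2/(mc)$ of $(V_-+\ell(0))/2$. Choose $m$ so that this error is at most $\varepsilon$. When $|F(\boldsymbol y)|\ge\theta$, the two limits differ by at least $2\varepsilon$, with the required sign. There are finitely many $\boldsymbol y$, so one small $\sigma$ works for all of them. □

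### 4.2 Application to the Square Loss

Networks with only an input layer already show that the label exponent in Theorem 1 is optimal.

**Corollary 1.** *For every loss there is $\varepsilon>0$ such that, as $\lambda\to0$, $\varepsilon$-accurate selection between two Gaussian kernels requires $\Omega(\lambda^{-1/2}/\ln(1/\lambda))$ labels in the worst case.*

*Proof.* Let $\boldsymbol H$ be the orthogonal Walsh–Hadamard matrix of order $m$, and let $\Phi=\boldsymbol z^\intercal\boldsymbol H\boldsymbol z'/m$ for $\boldsymbol z,\boldsymbol z'\in\{\pm1\}^m$. Distinguishing $|\Phi|\le1/100$ from $\Phi\ge3/5$ with bounded error requires $\Omega(\sqrt m/\ln m)$ randomized queries [Aaronson and Ambainis, 2018]. Since $\|\boldsymbol z\|^2=m$, the quantity $\Phi-0.3$ is the output of an $O(1)$-network with $2m$ inputs. Apply Theorem 2. □

## 5 Theoretical Analysis of Non-quadratic Losses

In this section, $\ell$ is not quadratic. Then $p$ is Lipschitz and not affine, so it is not a polynomial.

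### 5.1 Label Complexity

**Theorem 3.** *For every non-quadratic loss and every integer $h\ge1$, there are $\varepsilon,\lambda_0>0$ with the following property. For each $\lambda\le\lambda_0$, there are inputs with $T,d=O(1/\lambda)$ and two Gaussian kernels for which every $\varepsilon$-accurate selector needs*

$$B\ \ge\ \frac1{\lambda\,\ln^{(h)}(1/\lambda)}$$

*labels. The implied constants depend only on $\ell$ and $h$.*

We first find two distributions that $p$ separates but Gaussian noise hides. The device is familiar from functional estimation and deconvolution [Lepski *et al.*, 1999; Fan, 1991].

**Lemma 1.** *There are constants $\Delta,c_1,C_1>0$ and probability measures $\mu_+,\mu_-$ on $\mathbb R$, with finite and equal moments of all orders, such that $\int p\,d\mu_\pm=\pm\Delta$ and*

$$\mathrm{TV}\big(\mu_+*\mathcal N(0,s^2),\ \mu_-*\mathcal N(0,s^2)\big)\le C_1e^{-c_1s^2}\qquad\text{for all }s>0.$$

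*Proof.* A tempered distribution whose Fourier transform is supported at $0$ is a polynomial. Hence some Schwartz function $\psi$, with $\hat\psi$ compactly supported away from $0$, has $\int p\psi\ne0$. Taking a real or imaginary part and scaling, we may assume that $\psi$ is real, $\int|\psi|=1$ and $\int p\psi=2\Delta>0$.

All moments of $\psi$ vanish, so its positive and negative parts $\psi_\pm$ each have mass $1/2$. Choose $z_0$ with $p(z_0)=-\int p|\psi|$. Let $\mu_\pm$ consist of the density $\psi_\pm$ and an atom of mass $1/2$ at $z_0$. This gives the claims about $p$ and the moments.

The difference of the two convolutions has Fourier transform $\chi(\omega)=\hat\psi(\omega)e^{-s^2\omega^2/2}$. By the Cauchy–Schwarz inequality and Plancherel's theorem, its $L^1$ norm is $O(\|\chi\|_2+\|\chi'\|_2)$. This is exponentially small in $s^2$, because $\hat\psi$ vanishes near $0$. □

The next lemma removes adaptivity. It is a matrix analogue of adaptive composition for Gaussian mechanisms [Smith and Thakurta, 2022].

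**Lemma 2.** *An algorithm adaptively chooses vectors $\boldsymbol a_1,\dots,\boldsymbol a_B$ and observes $Y_i=\langle\boldsymbol a_i,\boldsymbol g\rangle+Z_i$, with independent standard Gaussian noises. If $\sum_i\boldsymbol a_i\boldsymbol a_i^\intercal\preceq s^{-2}\boldsymbol I$ always holds, its transcript can be simulated from one draw of $\mathcal N(\boldsymbol g,s^2\boldsymbol I)$.*

*Proof.* Fix the algorithm's coins. Append the observation $\boldsymbol Y'=\boldsymbol Q\boldsymbol g+\boldsymbol Z'$, where $\boldsymbol Q=(s^{-2}\boldsymbol I-\sum_i\boldsymbol a_i\boldsymbol a_i^\intercal)^{1/2}$ and $\boldsymbol Z'$ is standard Gaussian. The likelihood ratio of the extended transcript against $\boldsymbol g=0$ is

$$\exp\big(\langle\boldsymbol g,\boldsymbol\zeta\rangle-\|\boldsymbol g\|^2/(2s^2)\big),\qquad\boldsymbol\zeta=\sum_iY_i\boldsymbol a_i+\boldsymbol Q\boldsymbol Y'.$$

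So $\boldsymbol\zeta$ is sufficient. The ratio integrates to one for every $\boldsymbol g$, which shows that $\boldsymbol\zeta\sim\mathcal N(0,s^{-2}\boldsymbol I)$ when $\boldsymbol g=0$. Exponential tilting then gives $s^2\boldsymbol\zeta\sim\mathcal N(\boldsymbol g,s^2\boldsymbol I)$. □

**The encoder.** Let $C\ge4$ be an integer constant, and let $D_0$ be a large even integer. Define

$$D_k=\lceil(\ln D_{k-1})^3\rceil\quad(k\in[h]),\qquad D_{h+1}=C^hD_0D_1\cdots D_h,$$

$$n=CD_{h+1},\qquad s=\ln D_h,\qquad B=\lfloor n/s^3\rfloor .$$

For $k\in[h+1]$, let $\boldsymbol A_k$ be independent $CD_k\times D_k$ matrices with independent $\mathcal N(0,1/D_k)$ entries.

To encode a secret $b\in\{\pm1\}$, start with a $D_0\times D_1\times\dots\times D_h$ array, with axes numbered from $0$. Its first half contains $+1$ and its second half contains $b$. Stage $k\in[h]$ performs two steps.

- MASK. Replace each bit $b'$ by an independent draw from $\mu_{b'}$. Call the resulting array $\boldsymbol g_k$.
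- MIX. Replace each line $\boldsymbol g$ along axis $k$ by $\operatorname{sgn}(\boldsymbol A_k\boldsymbol g+\boldsymbol Z)$, with fresh standard Gaussian noise.

Stage $h+1$ does the same, treating the whole array as one line. Its output is $\boldsymbol y\in\{\pm1\}^n$. A *block* is the set of coordinates of $\boldsymbol g_{h+1}$ with a given index on axis $0$.

We call the matrices *good* if three conditions hold.

1. $\|\boldsymbol A_k\|\le2\sqrt C$ for all $k$.
2. For $k\le h$, the entries of $\boldsymbol A_k$ have magnitude at most $D_k^{-2/5}$.
3. Every submatrix of $\boldsymbol A_{h+1}$ formed by at most $B$ rows and one block of columns has norm at most $1/s$.

They hold with probability tending to one as $D_0\to\infty$. The first two follow from (F1) and Gaussian tails. For the third, a block has fewer than $B$ columns, and there are at most $D_0(en/B)^B$ choices with exactly $B$ rows. By (F1) with $u^2=4B\ln(en/B)$, all the squared norms are $O(s^{-3}\ln s)$ with probability tending to one.

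**Lemma 3.** *There are $C,M,\theta$, depending only on $\ell$ and $h$, such that for all large $D_0$ there are good matrices and an $M$-network with $\Pr[bF(\boldsymbol y)\ge\theta]\ge0.98$ for a uniform secret $b$.*

*Proof.* We invert each stage with the linear estimator for one-bit measurements [Plan *et al.*, 2017]. Write $\|\cdot\|_{\rm rms}$ for the root mean square of an array. Let $v$ be the second moment of $\mu_\pm$, and put $\beta=\sqrt{\pi(1+v)/2}$. Let $\boldsymbol U_k$ apply $(\beta/C)\boldsymbol A_k^\intercal$ to each output line of stage $k$.

Put $\boldsymbol z_k=p(\boldsymbol g_{k+1})/\Delta$ for $k\le h$, and $\boldsymbol z_{h+1}=\boldsymbol y$. Given everything up to the output of stage $k$, the entries of $\boldsymbol z_k$ are independent. Their means are the output bits, and their second moments are bounded.

Consider one input line $\boldsymbol g$, which is independent of $\boldsymbol A_k$, and put $\hat v=\|\boldsymbol g\|^2/D_k$. Let $\boldsymbol a_i$ be the rows of $\boldsymbol A_k$, and $z_i$ the corresponding entries of $\boldsymbol z_k$. Given $\boldsymbol g$, the vectors $z_i\boldsymbol a_i$ are independent, with

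$$\mathbb E[z_i\boldsymbol a_i\mid\boldsymbol g]=\sqrt{\frac2{\pi(1+\hat v)}}\ \frac{\boldsymbol g}{D_k},\qquad\mathbb E\big[\|z_i\boldsymbol a_i\|^2\mid\boldsymbol g\big]=O(1).$$

The decoded line therefore has conditional mean $\boldsymbol g\sqrt{(1+v)/(1+\hat v)}$. On average over its coordinates, its variance is $O(1/C)$ and its squared bias is at most $(\hat v-v)^2$. Since $\mathbb E(\hat v-v)^2=O(1/D_k)$, we get

$$\mathbb E\|\boldsymbol U_k\boldsymbol z_k-\boldsymbol g_k\|_{\rm rms}^2=O(1/C+1/D_k).\tag{1}$$

Define $\hat{\boldsymbol g}_{h+1}=\boldsymbol U_{h+1}\boldsymbol y$ and $\hat{\boldsymbol g}_k=\boldsymbol U_k\,p(\hat{\boldsymbol g}_{k+1})/\Delta$. For good matrices, $\boldsymbol U_k$ increases the root mean square by a factor of at most $2\beta$. Thus

$$\|\hat{\boldsymbol g}_k-\boldsymbol g_k\|_{\rm rms}\le\frac{2\beta}\Delta\|\hat{\boldsymbol g}_{k+1}-\boldsymbol g_{k+1}\|_{\rm rms}+\|\boldsymbol U_k\boldsymbol z_k-\boldsymbol g_k\|_{\rm rms}.$$

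The factor $2\beta/\Delta$ does not depend on $C$. By (1) and Markov's inequality, we can fix $C$ so that, for large $D_0$ and with probability at least $0.99$, the matrices are good and $\|\hat{\boldsymbol g}_1-\boldsymbol g_1\|_{\rm rms}\le\Delta/4$.

The means of $p(\boldsymbol g_1)$ over its two halves converge in probability to $\Delta$ and $b\Delta$. So with probability at least $0.98$, the matrices are good and the corresponding means $m_1,m_2$ of $p(\hat{\boldsymbol g}_1)$ satisfy $bm_1m_2\ge\Delta^2/4$. Fix good matrices for which the conditional probability is at least $0.98$.

The arrays $p(\hat{\boldsymbol g}_{h+1}),\dots,p(\hat{\boldsymbol g}_1)$ are the layers of a network with bounded weight norm. Its last layer has $n/C^{h+1}$ nodes, so a readout matrix of norm one gives $F=m_1m_2/C^{h+1}$. Take $\theta=\Delta^2/(4C^{h+1})$. □

**Lemma 4.** *For good matrices and large $D_0$, the transcripts of any algorithm reading $B$ bits of $\boldsymbol y$ under the two secrets have TV distance at most $1/D_0$.*

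*Proof.* First consider the observation $\boldsymbol O=\boldsymbol g_{h+1}+s\boldsymbol Z$, with independent standard Gaussian noise. For $0\le k\le h$, let $\delta_k$ be the largest TV change in its law caused by flipping one bit of an arbitrary array after stage $k$. Stage $0$ refers to the initial array.

We prove $\delta_k\le D_k^{-3}$ by downward induction. Lemma 1 gives $\delta_h\le C_1e^{-c_1(\ln D_h)^2}\le D_h^{-3}$.

Flip one bit after stage $k-1$. Condition on all other masked values of stage $k$, and on the outputs of all other lines. After stage $k$, the slices obtained by fixing the indices on axes $0,\dots,k$ evolve independently. The $CD_k$ outputs of the affected line lie in different slices.

In each such slice, the two values of the output bit give observation laws at distance at most $\delta_k$. Write them as $(1-\delta_k)Q+\delta_kQ_\pm$. We can therefore generate $\boldsymbol O$ by inspecting each output bit independently with probability $\delta_k$. The probability of inspecting at least $r$ bits is at most $(CD_k\delta_k)^r\le2^{-r}$.

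Suppose that at most $D_k^{2/5}$ bits are inspected. By condition 2, the squared coefficients of the affected masked value in these measurements sum to at most $D_k^{-2/5}$. Lemmas 1 and 2 give

$$\delta_{k-1}\le2^{-D_k^{2/5}}+C_1e^{-c_1D_k^{2/5}}\le D_{k-1}^{-3},$$

where we used $D_k^{2/5}\ge(\ln D_{k-1})^{6/5}$. This completes the induction.

Now consider the algorithm. The blocks of $\boldsymbol g_{h+1}$ are independent, and flipping one initial bit affects only one block. Condition on the others. Each newly read bit of $\boldsymbol y$ is then a function of a fresh Gaussian measurement of that block. By condition 3 and Lemma 2, the law of the transcript changes by at most $\delta_0\le D_0^{-3}$. The two secrets differ in at most $D_0^2$ initial bits, and the triangle inequality finishes the proof. □

*Proof of Theorem 3.* Take $c,\varepsilon$ from Theorem 2 for the constants of Lemma 3. Consecutive even values of $D_0$ give values of $n$ whose ratio tends to one. So for small $\lambda$ we can choose $n\in[c/(2\lambda),c/\lambda]$.

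An $\varepsilon$-accurate selector on the resulting sequence recovers $b$ with probability at least $0.98\cdot2/3>0.65$. Each label reveals at most one bit of $\boldsymbol y$. By Lemma 4, the selector needs more than $\lfloor n/s^3\rfloor$ labels. Finally, $s=O(\ln^{(h+1)}(1/\lambda))$, so $s^3=o(\ln^{(h)}(1/\lambda))$. □

### 5.2 Space Complexity

We now allow the selector to see every label.

**Theorem 4.** *For every non-quadratic loss and every $\delta\in(0,1)$, there are $\varepsilon,\lambda_0>0$ with the following property. For each $\lambda\le\lambda_0$, there are an input sequence with $T,d=O(1/\lambda)$ and two Gaussian kernels for which every $\varepsilon$-accurate one-pass selector needs at least $\lambda^{-1+\delta}$ bits. The implied constants depend only on $\ell$ and $\delta$.*

*Proof.* Step 1 is a variant of the construction of Tal (2020). We split its bits between two parties, as Girish *et al.* (2021) did for Forrelation. Step 3 follows the Fourier method of Gavinsky *et al.* (2007). Fix an integer $k>2/\delta$, and let $m$ be large.

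*Step 1: a distribution with small Fourier coefficients.* Choose an $m\times m$ matrix $\boldsymbol A$ with three properties:

- $\|\boldsymbol A\|\le1/2$.
- Each row has squared norm at least $1/72$.
- Each submatrix with at most $r$ rows and columns in total has squared norm at most $(r\ln m)/m$.

Independent $\mathcal N(0,1/(36m))$ entries have these properties with probability tending to one, by (F1), chi-square concentration and a union bound.

Let $(\boldsymbol X_j,\boldsymbol Y_j)$, $j\in[k-1]$, be independent pairs of jointly Gaussian standard vectors with cross-covariance $\boldsymbol A$. Let $\mathcal D$ be the law of $\boldsymbol z=(\boldsymbol z_1,\dots,\boldsymbol z_k)$, where

$$\boldsymbol z_1=\operatorname{sgn}\boldsymbol X_1,\qquad\boldsymbol z_j=\operatorname{sgn}\boldsymbol Y_{j-1}\circ\operatorname{sgn}\boldsymbol X_j\quad(1<j<k),\qquad\boldsymbol z_k=\operatorname{sgn}\boldsymbol Y_{k-1}.$$

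Define $\boldsymbol v_k=\boldsymbol z_k$ and $\boldsymbol v_j=\boldsymbol z_j\circ\boldsymbol A\boldsymbol v_{j+1}$. Let $\Phi$ be the mean of the entries of $\boldsymbol v_1$. Then $|\Phi|\le1$, and $\mathbb E\Phi^2\le1/m$ for uniform $\boldsymbol z$.

Under $\mathcal D$, the Gaussian arcsine identity gives

$$\mathbb E\Phi=\frac{\boldsymbol 1^\intercal\boldsymbol L^{k-1}\boldsymbol 1}m,\qquad L_{il}=\frac2\pi A_{il}\arcsin A_{il}\ge\frac2\pi A_{il}^2 .$$

Hence $\mathbb E\Phi\ge a:=(36\pi)^{1-k}$, and $\Pr[\Phi\ge a/2]\ge a/2$.

Consider a set $I=(I_1,\dots,I_k)$ of $r$ coordinates. The expectation $\hat{\mathcal D}(I)$ of their product factors over the Gaussian pairs. A product of the signs of $l$ independent Gaussians has only Hermite components of degree at least $l$. In pair $j$, components of different degrees are uncorrelated, and those of degree $l$ have correlation at most $\|\boldsymbol A_{I_j,I_{j+1}}\|^l$ in magnitude.

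So factor $j$ has magnitude at most $\|\boldsymbol A_{I_j,I_{j+1}}\|^{\max(|I_j|,|I_{j+1}|)}$. These exponents sum to at least $r-\min_j|I_j|\ge r(1-1/k)$. Therefore

$$\hat{\mathcal D}(I)^2\le\min\Big\{\frac14,\ \frac{r\ln m}m\Big\}^{r(1-1/k)}.\tag{2}$$

*Step 2: a network for $\Phi$.* The $n=2km$ input bits are $(\boldsymbol y',\boldsymbol y'')$. Here $\boldsymbol y'$ is uniform and independent of $\boldsymbol z$, and $\boldsymbol y''=\boldsymbol y'\circ\boldsymbol z$.

Both under $\mathcal D$ and under the uniform law, $\boldsymbol z_2,\dots,\boldsymbol z_k$ are independent and uniform. For $\mathcal D$, this follows by exposing the Gaussian pairs in reverse order. The fourth-moment bound for random signs gives

$$\mathbb E(\boldsymbol A\boldsymbol v_j)_i^4\le3\,\mathbb E\Big(\sum_lA_{il}^2v_{j,l}^2\Big)^2\le3\max_l\mathbb Ev_{j,l}^4\qquad(j\ge2).$$

By induction, all these fourth moments are at most $3^k$.

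We next build a gate for the product $y'y''w$. Since $p$ is continuous and not affine, some difference $q(z)=p(z+z_1)-p(z)$ is nonconstant. It is bounded, so it is not a polynomial. Fix $R\ge1$ and $\eta\in(0,1]$. By (F2), a combination of $q$-units approximates $y'y''w$ within $\eta$ on $\{\pm1\}^2\times[-R,R]$. This combination is bounded everywhere. By (F2) again, a combination of $p$-units approximates clipping to $[-R,R]$ within $\eta$ on its range.

The composition is a Lipschitz gate with two layers. It is bounded by $R+1$ and has error at most $2\eta$ when $|w|\le R$. If $\mathbb Ew^4\le3^k$, its mean squared error is at most $4\eta^2+3^{k+2}/R^2$, which can be made arbitrarily small.

Use such gates coordinatewise in the recursion for $\boldsymbol v_j$, with $w=1$ when $j=k$. Choose the gate for $\boldsymbol v_1$ first. Choose each further gate accurate enough to offset the Lipschitz constants of those already chosen. We obtain an estimate $\hat\Phi$ with

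$$\Pr[|\hat\Phi-\Phi|>a/16]\le a/16$$

under both laws. The gates do not depend on $m$, so the network has bounded depth, $O(m)$ nodes and bounded weight norm. Multiplying $\hat\Phi-a/4$ by the mean of $m$ constant nodes divided by $p_0$ expresses it as a quadratic readout of bounded norm.

Apply Theorem 2 with $F=\hat\Phi-a/4$, $\theta=a/8$ and $m=\Theta(1/\lambda)$. Place the examples whose labels depend on $\boldsymbol y'$ first.

Run a constant number of independent copies of an $\varepsilon$-accurate selector, so that their majority errs with probability at most $a/16$ whenever $|F|\ge\theta$. It returns $\kappa_\sigma$ with probability at least $3a/8$ under $\mathcal D$, and at most $a/8+o(1)$ under the uniform law.

*Step 3: small states cannot distinguish the laws.* Suppose that these copies together keep at most $S=\lceil m^{1-2/k}\rceil$ bits, and fix their coins. The state after the first part of the sequence is a function of $\boldsymbol y'$. Except with probability $2^{-S}$, its preimage has uniform measure at least $4^{-S}$.

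Condition on such a state, and let $f$ be the density of $\boldsymbol y'$ relative to the uniform measure. If $\boldsymbol z$ is uniform, then so is $\boldsymbol y''$. If $\boldsymbol z\sim\mathcal D$, the chi-square divergence of $\boldsymbol y''$ from uniform is

$$\sum_{I\ne\emptyset}\hat f(I)^2\,\hat{\mathcal D}(I)^2 .$$

We have $\|f\|_{1+\rho}^2\le2^{4\rho S}$. For $r\le8S$, (F3) with $\rho=r/(8S)$ gives $\sum_{|I|=r}\hat f(I)^2\le(12S/r)^r$. For larger $r$, use $\|f\|_2^2\le4^S$ and $\hat{\mathcal D}(I)^2\le2^{-r}$. By (2), the divergence is at most

$$\sum_{r\ge1}\Big(12S\Big(\frac{\ln m}m\Big)^{1-1/k}\Big)^r+2^{-6S}=o(1).$$

The output depends only on the state and $\boldsymbol y''$, so this contradicts Step 2. One selector therefore needs $\Omega(\lambda^{-1+2/k})$ bits, which exceeds $\lambda^{-1+\delta}$ for small $\lambda$. □

Table 1 summarizes the bounds.

| Loss | Labels | Bits in one pass |
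|---|---|---|
| Quadratic | $O(\lambda^{-1/2})$ and $\Omega(\lambda^{-1/2}/\ln(1/\lambda))$ | $O(\ln T)$ |
| Non-quadratic | $\ge1/(\lambda\ln^{(h)}(1/\lambda))$ | $\ge\lambda^{-1+\delta}$ |
| Lipschitz or smooth | $O(1/\lambda)$ | $O(1/\lambda)$ |

Table 1: Worst-case costs for two candidates, known inputs and fixed accuracy. In the lower bounds, $\lambda$ is small and the accuracy depends on the loss and on $h$ or $\delta$.

**Remark 1.** *The accuracy in Theorems 3 and 4 must depend on the loss. If $|\ell-\ell_0|\le\eta\ell_0$ for a quadratic loss $\ell_0$, the corresponding values differ by at most $\eta\ell_0(0)$. Theorem 1 then selects with accuracy $O(\eta)$ for $\ell$ as well.*

**Remark 2.** *A buffer with finite-precision weights and criterion values, as in [Zhang and Liao, 2018], defines a one-pass selector whatever its replacement rule. For the hinge loss, Theorem 4 shows that its state must grow almost linearly in $1/\lambda$ if the final kernel is to be guaranteed near-optimal at every fixed accuracy.*

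**Remark 3.** *The upper bounds do not charge for computing or storing quantities derived from the inputs, such as $\boldsymbol G$. The lower bounds grant the same resources. They concern the regularized risk rather than the mistake rate, and both the dimension and the second width depend on $\lambda$.*

## 6 Conclusion

Kernel alignment can be sketched because it is quadratic in the labels. We have shown that, among nonnegative convex margin losses not minimized at zero, only quadratic losses pass this advantage on to worst-case kernel selection with known inputs. For them, whitened alignment needs about $\lambda^{-1/2}$ labels or logarithmic space. Every other loss lets kernel selection evaluate nonlinear networks, and both costs rise to nearly $1/\lambda$ or more at a sufficiently small fixed accuracy. A polynomially cheaper criterion for such a loss must therefore rely on assumptions about the data or accept a coarser accuracy.
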